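# Sparse Model Averaging Is Slowed Down by Unequal Worker Speeds: Tight Bounds for LOSCAR-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

LOSCAR-SGD (Maziane et al., 2026) lets workers take different numbers of local steps and averages a random fraction $p$ of the model coordinates in each round. We determine how far its convergence guarantee can be improved. The main obstruction is an interaction between these two features. For smooth convex objectives, identical data and exact gradients, the method needs $\Theta\big((1+\nu^2/p)L\Delta/\varepsilon\big)$ rounds to reach squared gradient norm $\varepsilon$. Here $\nu^2$ is the variance of the normalized worker speeds, and the constants depend only on the speed ratio. The loss is not caused by low bandwidth: dense averaging over the same link avoids it. Even the workers' own models can be worse, by a factor of order $\nu^2/p$, than with no communication at all. For fixed unequal speeds, we also find the exact order of the non-convex stochastic complexity. The factor $1/p$ in the known guarantee is necessary, whereas its bounded-gradient assumption can be dropped.

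## 1 Introduction

Data-parallel training keeps one copy of the model on each worker, and keeping the copies close requires communication. LOSCAR-SGD (Maziane et al., 2026) limits this cost in four ways. It uses **local training** between synchronizations. It uses **sparse averaging**, which synchronizes only $K=pd$ of the $d$ coordinates. It **overlaps** communication with computation. Finally, it allows **worker-specific step counts**, so that fast workers do not wait.

Suppose that $n$ workers of comparable speed take $\bar H$ steps per round on average, and that $p\le 1/10$. After its free parameters are optimized, Corollary 4.1 of Maziane et al. bounds the number of rounds by

$$
O\left(\frac{L\Delta}{\varepsilon}\left[\frac{\sigma^2}{n\bar H\varepsilon}+\frac{G}{p\sqrt\varepsilon}+1\right]\right). \tag{1}
$$

Here $L$ is the smoothness constant and $\Delta$ is the initial gap. The constants $\sigma^2$ and $G^2$ bound the variance and the second moment of the stochastic gradients. (The corollary prints its first term with $\varepsilon^{-1}$. Its proof gives $\varepsilon^{-2}$, as in (1).)

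The middle term of (1) remains when gradients are exact, which suggests that it is an artifact of the proof. With exact gradients, every worker runs gradient descent on the same function and has no need to communicate. If the speeds are equal, the merges do nothing.

We show that the factor $1/p$ is real when the speeds differ, and that it already appears on convex functions. Table 1 summarizes the results.

| Setting | Maziane et al. (2026) | This paper |
|---|---|---|
| Convex, exact gradients, average model | $O\big(1+\frac{G}{p\sqrt\varepsilon}\big)$ | $\Theta\big(1+\frac{\nu^2}{p}\big)$ |
| Convex, exact gradients, workers' models | none | $\Theta\big(\frac1{\bar H}\big(1+\frac{\nu^2}{p}\big)\big)$ |
| Non-convex, stochastic, fixed unequal speeds | $O\big(\frac{\sigma^2}{n\bar H\varepsilon}+\frac{G}{p\sqrt\varepsilon}+1\big)$ | $\Theta\big(\frac{\sigma^2}{n\bar H\varepsilon}+\frac{\sigma}{\sqrt{p\bar H\varepsilon}}+\frac1p\big)$ |

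*Table 1: Round complexity of LOSCAR-SGD in units of $L\Delta/\varepsilon$. Corollary 4.5 gives the precise conditions.*

### 1.1 Contributions

- We construct convex instances on which sparsity and unequal speeds together cost a factor $\nu^2/p$ (Theorem 4.1). The bound holds for every compute window, every delay and every stepsize up to $2/L$. It also holds for tail averages of the iterates.
- We prove matching upper bounds for all smooth convex functions (Theorem 4.2).
- We give two remedies. One is to scale each worker's stepsize by its computation time (Theorem 4.2). The other is to spend the same bandwidth on infrequent dense averaging (Theorem 4.3).
- We determine the non-convex stochastic complexity of the method without a bounded second moment (Theorem 4.4 and Corollary 4.5).

### 1.2 Related work

**Sparse averaging and overlap.** Lee et al. (2022) analyze cyclic partial averaging with equal step counts and obtain the same non-convex rate as for periodic dense averaging. Random sparse averaging is used by Beton et al. (2025). Ajanthan et al. (2026) study its consensus error under stepsizes of order $p/L$. The dense form of the delay-corrected merge appears in Shen et al. (2019). General analyses such as Koloskova et al. (2020) describe communication through a consensus rate. They therefore treat sparse averaging in every round like dense averaging every $1/p$ rounds. Our non-convex upper bound follows that template, while our convex results separate the two schemes.

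**Lower bounds for Local SGD.** The closest results are those of Woodworth et al. (2020) and Glasgow et al. (2022); see also Patel et al. (2026). They concern dense averaging with equal step counts, where drift comes from noise or from heterogeneous data. We borrow from the first two the idea that a non-quadratic convex function turns fluctuations into bias. In our main construction, the masks create the fluctuations. Drori and Shamir (2020) showed that convex functions are already hard for SGD when the goal is stationarity. Huber functions are the standard hard instances for gradient descent (Drori and Teboulle, 2014).

**Algorithm-independent lower bounds.** Arjevani et al. (2023) bound the number of stochastic gradients needed by any method. Tyurin (2025) bounds the time needed under sparsified communication. Bounds of this kind cannot detect our effect, because other methods with the same resources avoid it.

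**Unequal local work.** Normalizing by the number of local steps was proposed by Wang et al. (2020) to remove a bias caused by heterogeneous data. Such stepsizes are also used by Pasechnyuk-Vilensky and Takáč (2026). We show that, under sparse averaging, normalization matters even with identical data. Our convex analysis uses a Moreau-envelope potential, as in Davis and Drusvyatskiy (2019).

## 2 Problem setup

All $n$ workers minimize the same function $f:\mathbb R^d\to\mathbb R$ from the same point $x^0$. A bar denotes an average over workers, and $\operatorname{Var}(a):=\frac1n\sum_i\|a_i-\bar a\|^2$.

**Assumption 2.1 (Worker times).** Worker $i$ needs $\tau_i\in\mathbb N$ seconds per gradient. Let $\tau$ be the least common multiple of the $\tau_i$. A round consists of a compute window $M\tau$, with $M\in\mathbb N$, and a communication window $\zeta\in\{0,\tau,2\tau,\dots\}$.

We write
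$$
T:=M\tau+\zeta,\qquad N_i:=\frac{M\tau}{\tau_i},\qquad Q_i:=\frac{\zeta}{\tau_i},\qquad H_i:=N_i+Q_i .
$$
We measure the heterogeneity of the speeds by
$$
\rho:=\frac{H_{\max}}{H_{\min}},\qquad \nu^2:=\frac{\operatorname{Var}(H)}{H_{\max}^2}.
$$
Neither quantity depends on $M$ or $\zeta$. For example, two workers with times $(1,2)$ have $\rho=2$ and $\nu^2=1/16$.

**Assumption 2.2 (Objective).** The gradient of $f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2.3 (Stochastic gradients).** A query at $x$ returns $\nabla f(x)$ plus an error with mean zero and variance at most $\sigma^2$. The samples used by the queries, and the masks defined below, are mutually independent.

An *instance* is a function, a starting point and an oracle satisfying Assumptions 2.2 and 2.3. Gradients are *exact* if the error is zero.

## 3 The method and the hard instance

**One round.** In round $r$, worker $i$ starts at $w_{i,0}^r=x_i^r$ and takes $H_i$ SGD steps with stepsize $\eta$. This produces the points $w_{i,1}^r,\dots,w_{i,H_i}^r$. Put $y_i^r:=w_{i,N_i}^r$ and $z_i^r:=w_{i,H_i}^r$.

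Let $P_r$ be the projection onto a uniformly random set of $K=pd$ coordinates, shared by all workers, and let $q:=1-p$. The delay-corrected merge is

$$
x_i^{r+1}=z_i^r+P_r(\bar y^r-y_i^r). \tag{2}
$$

In particular, $\bar x^{r+1}=\bar z^r$. We keep $p$ fixed and allow every dimension for which $pd$ is an integer.

**The hard instance.** Let $d=2m$ with $m$ even, and write $x=(a,b)$ with $a,b\in\mathbb R^m$. The *position*, *ripple* and *height* of $x$ are
$$
\mu(x):=\frac{\langle\mathbf 1,a\rangle}{\sqrt m},\qquad v(x):=a-\mu(x)\frac{\mathbf 1}{\sqrt m},\qquad h(x):=\frac{\langle\mathbf 1,b\rangle}{\sqrt m}.
$$
Let $\ell:=L/6$. The Huber function with slope $\gamma$ is
$$
\psi_\gamma(t):=\max_{|c|\le\gamma}\Big\{ct-\frac{c^2}{2\ell}\Big\}.
$$
Its derivative is $\ell t$ clipped to $[-\gamma,\gamma]$. For parameters $g\ge0$, $\gamma>0$ and $0<\lambda\le\ell$, define

$$
f:=\psi_g(\mu)+2\gamma\phi+\psi_\gamma(h-\phi),\qquad
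\phi:=\begin{cases}\frac{\lambda}{2\gamma}\|v\|^2,&\|v\|\le\gamma/\lambda,\\[2pt] \|v\|-\frac{\gamma}{2\lambda},&\text{otherwise.}\end{cases} \tag{3}
$$

We call $e:=h-\phi$ the *excess*. It is a concave function of $x$.

**Why it is hard.** The first term of (3) is a gentle slope along a diagonal direction. Fast workers move further down this slope than slow workers. A dense merge would move each worker along the diagonal. A sparse merge moves only some coordinates, so it turns the difference in position into ripple.

Each worker then raises its height to about $\phi$, where its own gradient is small. Averaging the workers cancels part of the ripple but keeps the height. The average model therefore has positive excess, and its gradient has norm at least $\gamma$. This can be far larger than the slope $g$ along which the method makes progress.

## 4 Theory

Below, $c_0>0$ is an absolute constant. We begin with the main result.

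**Theorem 4.1 (Lower bound; proof in Appendix A.4).** *Let Assumption 2.1 hold with $\nu>0$. Let $p\le1/10$, $0<\eta\le2/L$ and $R\ge8/p$. For each of the following statements, there is a convex instance with exact gradients on which it holds with probability at least $1/2$.*

*(a) Every $x$ in the convex hull of $\{\bar x^r:3/p\le r\le R\}$ satisfies*
$$
\|\nabla f(x)\|^2\ge c_0\,\frac{\nu^2}{\rho^2}\cdot\frac{L\Delta}{pR}.
$$
*Moreover, $\|\nabla f\|^2\le L\Delta/(pR)$ on all of $\mathbb R^d$.*

*(b) Every round $r$ with $2/p\le r<R$ satisfies*
$$
\frac1n\sum_{i=1}^n\ \min_{0\le t\le H_i}\|\nabla f(w_{i,t}^r)\|^2\ge c_0\,\frac{\nu^2}{p}\cdot\frac{L\Delta}{H_{\max}R}.
$$

**Interpretation.** The bound in (a) contains neither $M$ nor $\zeta$, so additional local steps do not help. For fixed unequal speeds, each worker must send $\Omega(dL\Delta/\varepsilon)$ coordinates, however small $K$ is. At the corresponding horizon, the instance has $G^2=O(\varepsilon)$. It therefore attains the middle term of (1).

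Part (b) shows that the loss is not confined to the average model. A worker that never communicates and uses stepsize $1/L$ reaches squared gradient norm at most $L\Delta/(H_{\min}R)$ in $R$ rounds. Sparse merges can make this worse by a factor of order $\nu^2/(\rho p)$.

Maziane et al. suggest that frequent partial merges may have disturbed training in their Tiny ImageNet experiment. Part (b) proves that such a disturbance can occur, although we do not claim that it explains that experiment.

Both parts are tight up to powers of $\rho$.

**Theorem 4.2 (Convex upper bound; proof in Appendix A.5).** *Let $f$ be convex, let gradients be exact, and suppose that $2p\zeta\le M\tau$. With $\eta=1/L$ and $\Lambda:=\rho^2(1+\nu^2/p)$,*
$$
\sum_{r\ge0}\mathbb E\|\nabla f(\bar x^r)\|^2\le18\Lambda L\Delta,\qquad
\sum_{r\ge0}\frac1n\sum_{i=1}^n\mathbb E\|\nabla f(z_i^r)\|^2\le\frac{8\Lambda L\Delta}{H_{\min}}.
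$$
*If worker $i$ instead uses the stepsize $\eta_i=\tau_i/(L\tau_{\max})$, both bounds hold with $\Lambda=1$.*

The condition on $\zeta$ permits a delay of $1/(2p)$ compute windows. The last statement is our first remedy: after rescaling, the bounds no longer depend on $p$.

**Special case: dense averaging.** The second remedy keeps the common stepsize and changes how the link is used.

**Theorem 4.3 (Dense averaging; proof in Appendix A.6).** *Let $f$ be convex and let gradients be exact. Take $K=d$, no overlap, and $\eta=1/(4L)$. Then, for every $R\ge1$,*
$$
\frac1R\sum_{r=3R}^{4R-1}\|\nabla f(\bar x^r)\|^2\le\frac{16L\Delta}{H_{\min}R}+\frac{48\rho L\Delta}{R^{3/2}}.
$$

To compare the schemes on the same link, let $k=\lceil1/p\rceil$. The dense method computes for $kT$ seconds. It then waits for $k\zeta$ seconds while the model is exchanged $K$ coordinates at a time. Let both methods output a random average iterate from the last quarter of the run. For small $\varepsilon$, their running times are
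$$
\text{dense: } O\left(\tau_{\max}\frac{L\Delta}{\varepsilon}+\frac Tp\Big(\frac{\rho L\Delta}{\varepsilon}\Big)^{2/3}\right),\qquad
\text{LOSCAR-SGD: } \Omega\left(\frac{\nu^2T}{\rho^2p}\cdot\frac{L\Delta}{\varepsilon}\right).
$$
As $\varepsilon\to0$, blocking dense averaging is thus faster by a factor $\Omega\big(\nu^2H_{\min}/(\rho^2p)\big)$.

**Stochastic gradients.** We now return to the general setting.

**Theorem 4.4 (Noise-induced drift; proof in Appendix A.7).** *Let Assumption 2.1 hold and let $R\ge1$.*

*(a) If $0<\eta\le p/(20LH_{\max})$, then every instance, convex or not, satisfies*
$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\bar x^r)\|^2\le\frac{3\Delta}{\eta\bar HR}+\frac{3L\eta\sigma^2}{n}+\frac{16L^2\eta^2\sigma^2H_{\max}}{p}.
$$

*(b) If $p\le1/10$ and $0<\eta\le2/L$, there is a convex instance on which, with probability at least $1/2$,*
$$
\min_{r\le R}\|\nabla f(\bar x^r)\|^2\ge c_0\min\Big\{L\Delta,\ L\eta\sigma^2,\ \frac{L^2\eta^2\sigma^2H_{\min}}{p}\Big\}.
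$$

**Time complexity.** Call a horizon $R$ *sufficient* for a class of instances if one stepsize $\eta\in(0,2/L]$ guarantees
$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\bar x^r)\|^2\le\varepsilon
$$
on the whole class, in all dimensions. The *round complexity* is the least $R^\star$ such that every $R\ge R^\star$ is sufficient.

**Corollary 4.5 (Round and time complexity; proof in Appendix A.8).** *Let $p\le1/10$ and $\nu>0$, and let $\varepsilon/(L\Delta)$ be sufficiently small.*

*(a) Suppose that $2p\zeta\le M\tau$. For convex instances with exact gradients,*
$$
R^\star=\Theta\Big(\frac{L\Delta}{\varepsilon}\Big[1+\frac{\nu^2}{p}\Big]\Big),
$$
*with constants that depend only on $\rho$. If the criterion uses $\frac1n\sum_i\|\nabla f(z_i^r)\|^2$ instead, this expression is divided by $\bar H$.*

*(b) For all instances and every delay,*
$$
R^\star=\Theta\Big(\frac{L\Delta}{\varepsilon}\Big[\frac{\sigma^2}{n\bar H\varepsilon}+\frac{\sigma}{\sqrt{p\bar H\varepsilon}}+\frac1p\Big]\Big),
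$$
*with constants that depend only on $\rho$ and $\nu$. The last two terms are already necessary on convex instances.*

*In both cases, the time complexity is $TR^\star$.*

## 5 Conclusion

We determined how far the guarantee for LOSCAR-SGD can be improved. The second-moment bound can be removed, and the noise-induced term grows only as $1/\sqrt p$. The factor $1/p$ remains when worker speeds differ. On convex problems, it is caused by the coordinate-wise form of the merge, and either dense averaging or rescaled stepsizes removes it.

Our lower bounds are worst-case statements for constant stepsizes and $p\le1/10$. The instances are high-dimensional and depend on the stepsize and the horizon. We have not optimized the absolute constants or the powers of $\rho$. The sharp dependence on very unbalanced speeds remains open.

## References

- T. Ajanthan et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442, 2026.
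- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- M. Beton et al. Improving the efficiency of distributed training using sparse parameter averaging. ICLR workshop, 2025.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
- Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.
- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
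- S. Lee, A. K. Sahu, C. He, S. Avestimehr. Partial model averaging in federated learning: Performance guarantees and benefits. arXiv:2201.03789, 2022.
- Y. Maziane, A. Mahran, A. Maranjyan, P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.
- K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- D. Pasechnyuk-Vilensky, M. Takáč. Heterogeneous-horizon exact-weight Local SGD. arXiv:2604.24463, 2026.
- S. Shen, L. Xu, J. Liu, X. Liang, Y. Cheng. Faster distributed deep net training: Computation and communication decoupled stochastic gradient descent. arXiv:1906.12043, 2019.
- A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
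- J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.
- B. Woodworth et al. Is Local SGD better than minibatch SGD? ICML, 2020.

## Appendix A: Proofs

In all lower-bound arguments, $p\le1/10$ and $\eta\ell\le1/3$. We omit the round index when it is clear, and write $x_i^+$ for $x_i^{r+1}$.

### A.1 Properties of the hard instance

**Lemma A.1 (Convexity and smoothness).** *The function (3) is convex and $L$-smooth, and its minimum is $0$. Put $c:=\psi_\gamma'(e)$ and $\theta:=(2\gamma-c)\min\{\lambda/\gamma,1/\|v\|\}$. Then*
$$
\nabla f=\Big(\psi_g'(\mu)\frac{\mathbf 1}{\sqrt m}+\theta v,\ c\frac{\mathbf 1}{\sqrt m}\Big),\qquad
\|\nabla f\|^2=\psi_g'(\mu)^2+\theta^2\|v\|^2+c^2\le g^2+10\gamma^2. \tag{4}
$$
*Moreover, $0\le\theta\le3\lambda\le1/\eta$, and $\theta\ge\lambda$ whenever $\|v\|\le\gamma/\lambda$.*

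*Proof.* The function $\phi$ is convex, $1$-Lipschitz and $(\lambda/\gamma)$-smooth. The last two terms of (3) sum to
$$
\max_{|c|\le\gamma}\Big\{(2\gamma-c)\phi+ch-\frac{c^2}{2\ell}\Big\},
$$
which is a maximum of convex functions. Also, $f\ge0=f(0)$.

The chain rule gives $\nabla f=\psi_g'(\mu)\nabla\mu+(2\gamma-c)\nabla\phi+c\nabla h$. The three terms are orthogonal and $|c|\le\gamma$. This proves (4) and the bounds on $\theta$.

Since $\|\nabla e\|\le\sqrt2$, the function $c$ is $\sqrt2\ell$-Lipschitz. Hence $\nabla f$ is Lipschitz with constant $\ell+3\gamma\cdot\lambda/\gamma+\sqrt2\ell\cdot\sqrt2\le L$. ∎

### A.2 The high-dimensional limit

We use starting points of the form
$$
\sqrt m\,a_j^0=\mu^0+(-1)^jv_0,\qquad \sqrt m\,b_j^0=h^0 .
$$
The oracle error is $\hat\sigma\cdot(\xi/\sqrt m,0)$. Here $\xi$ is uniform on $\{\pm1\}^m$, and $\hat\sigma\in[0,\sigma]$ is a continuous function of $(\|v\|,h)$. Exact gradients correspond to $\hat\sigma=0$.

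Fix the horizon $R$. The *record* of a coordinate $a_j$ or $b_j$ consists of the sign $(-1)^j$, the signs $\xi_j$ of all queries, and its mask bits $\chi_0,\dots,\chi_{R-1}\in\{0,1\}$. Records lie in a finite set $\Omega$ that does not depend on $d$.

Given two distributions $\pi,\pi'$ on $\Omega$, we define a deterministic version of the method. A point is a pair $(\mathsf a,\mathsf b)$ of functions on $\Omega$, with
$$
\mu:=\mathbb E_\pi\mathsf a,\qquad v:=\mathsf a-\mu,\qquad\|v\|^2:=\mathbb E_\pi v^2,\qquad h:=\mathbb E_{\pi'}\mathsf b .
$$
The starting point is $(\mu^0\pm v_0,\,h^0)$, where the sign is the first entry of the record. A local step is

$$
\mathsf a\leftarrow\mathsf a-\eta\big(\psi_g'(\mu)+\theta v+\hat\sigma\xi\big),\qquad\mathsf b\leftarrow\mathsf b-\eta c, \tag{5}
$$

where $\xi$ is the entry of the record for that query. The merge is (2) with $P_r$ replaced by multiplication by $\chi_r$.

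The *limit system* is the case $\pi=\pi'=\pi^\star$. Under $\pi^\star$, all entries of the record are independent, the signs are uniform, and the mask bits are Bernoulli$(p)$. Note that $\mu$, $\|v\|$, $h$, $\theta$ and $c$ are numbers in this system, not random variables.

**Lemma A.2 (Transfer to finite dimension).** *Fix all parameters except $d$. As $d\to\infty$, the values of $\mu$, $\|v\|$, $h$, $e$ and $\|\nabla f\|$ at the points $w_{i,t}^r$ $(r<R)$ and $\bar x^r$ $(r\le R)$ converge in probability to their values in the limit system.*

*Proof.* Let $\pi$ and $\pi'$ be the empirical distributions of the records in the two blocks. By (2), (4) and induction, the actual run coincides with the system for $(\pi,\pi')$. Namely, $\sqrt m\,a_j$ and $\sqrt m\,b_j$ are the values of $\mathsf a$ and $\mathsf b$ at the records of these coordinates.

The system performs finitely many operations, each continuous in $(\pi,\pi')$ and in the current state. Hence all the listed values are continuous functions of $(\pi,\pi')$.

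The noise signs are independent, and masks of different rounds are independent. Two distinct coordinates both belong to a given mask with probability $p(K-1)/(d-1)\to p^2$. Apply Chebyshev's inequality separately to the even and the odd indices of each block. It shows that $\pi,\pi'\to\pi^\star$ in probability. ∎

We work in the limit system until the end of Appendix A.4, unless stated otherwise. Define the *lead* of worker $i$ by $\delta_i^r:=\mu(\bar y^r)-\mu(y_i^r)$.

**Lemma A.3 (Effect of one merge).** *We have*
$$
\mu(x_i^+)=\mu(z_i)+p\delta_i,\qquad h(x_i^+)=h(z_i)+p\big(h(\bar y)-h(y_i)\big), \tag{6}
$$
$$
v(x_i^+)=v(z_i)+p\big(v(\bar y)-v(y_i)\big)+(\chi_r-p)\big(\mathsf a(\bar y)-\mathsf a(y_i)\big), \tag{7}
$$
$$
\|v(x_i^+)\|^2=q\|v(z_i)\|^2+p\|v(z_i)+v(\bar y)-v(y_i)\|^2+pq\,\delta_i^2. \tag{8}
$$
*If $v(z_i)=\alpha v(y_i)$ for some $\alpha\in[0,1]$, then*
$$
\|v(x_i^+)\|^2\le\frac{1+\alpha}{2}\max_j\|v(y_j)\|^2+p\,\delta_i^2. \tag{9}
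$$

*Proof.* Under $\pi^\star$, the bit $\chi_r$ is independent of all $y_j^r$ and $z_j^r$. Taking means in (2) gives (6), and subtracting the mean gives (7).

Equation (7) can be rewritten as $v(x_i^+)=v(z_i)+\chi_r(v(\bar y)-v(y_i))+(\chi_r-p)\delta_i$. Ripples have mean zero, so conditioning on $\chi_r$ gives (8).

For (9), the first two terms of (8) are at most $\big(q\alpha^2+p(2-\alpha)^2\big)\max_j\|v(y_j)\|^2$. The factor in parentheses is convex in $\alpha$. It equals $4p\le1/2$ at $\alpha=0$ and $1$ at $\alpha=1$. ∎

**Lemma A.4 (Range of the height).** *Suppose that $h^0$, and the value of $\phi$ at every query point, lie in an interval $[\phi_-,\phi_+]$ of length $W$. Then all heights lie in $[\phi_--W/8,\ \phi_++W/8]$.*

*Proof.* We use induction. Since $\eta\ell\le1$, a local step replaces $h$ by a convex combination of $h$ and $\phi$. Local steps therefore preserve the claim.

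Now consider a merge. If $h(y_i)\ge\phi_-$, then $h(z_i)\ge\phi_-$. By (6), the merge lowers the height by at most $p\cdot\frac54W\le W/8$.

If $h(y_i)<\phi_-$, then $h(z_i)\ge h(y_i)$. Hence $h(x_i^+)\ge qh(y_i)+ph(\bar y)\ge\phi_--W/8$. The upper bound is symmetric. ∎

### A.3 Unequal speeds create ripple

In this subsection gradients are exact, and
$$
\mu^0=g/\ell+2\eta gH_{\max}R,\qquad v_0=h^0=0 .
$$
Put $s:=\eta\ell H_{\max}$ and $D:=\eta gH_{\max}/p$. Since $f(x^0)\le g\mu^0$, Assumption 2.2 holds whenever

$$
g^2\le\frac{\ell\Delta}{1+2sR}. \tag{10}
$$

**Lemma A.5 (Positions).** *During the first $R$ rounds, all positions are at least $g/\ell$, and $|\delta_i^r|\le D$. For $1/p\le r<R$, we have $\frac1n\sum_i(\delta_i^r)^2\ge\nu^2D^2/4$.*

*Proof.* As long as positions are at least $g/\ell$, each local step lowers the position by $\eta g$. By (6),
$$
\delta_i^0=\frac{M\tau}{T}\,\eta g(H_i-\bar H),\qquad\delta_i^{r+1}=q\delta_i^r+\eta g(H_i-\bar H).
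$$
Thus $\delta_i^r=k_r\,\eta g(H_i-\bar H)/p$ with $1-q^r\le k_r\le1$. This gives both bounds on the leads, because $q^r\le1/2$ for $r\ge1/p$.

A full round lowers a position by at most $\eta gH_i+pD\le2\eta gH_{\max}$. By the choice of $\mu^0$, the induction continues for $R$ rounds. ∎

**Lemma A.6 (Ripples).** *Let $\kappa:=\eta\lambda H_{\max}$ and $V:=4\rho pD^2/\kappa$. Suppose that $p\le\kappa\le1/8$ and $V\le(\gamma/\lambda)^2$. Then $\|v\|^2\le V$ throughout the first $R$ rounds, and*
$$
\frac1n\sum_{i=1}^n\|v(z_i^r)-v(\bar z^r)\|^2\ge\frac{p\nu^2D^2}{300\kappa}\qquad\text{for }2/p\le r<R. \tag{11}
$$

*Proof.* By (5), a local step multiplies the ripple by $1-\eta\theta\in[0,1]$.

**Step 1: upper bound.** Suppose that $\|v(x_j)\|^2\le V$ for all $j$. Then $\theta\ge\lambda$ throughout the round. Inequality (9) gives
$$
\|v(x_i^+)\|^2\le\frac{1+(1-\eta\lambda)^{Q_{\min}}}{2}(1-\eta\lambda)^{2N_{\min}}V+pD^2\le\frac{1+(1-\eta\lambda)^{H_{\min}}}{2}V+pD^2 .
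$$
We have $(1-\eta\lambda)^{H_{\min}}\le\exp(-\kappa/\rho)\le1-\kappa/(2\rho)$. So the right-hand side is at most $(1-\frac{\kappa}{4\rho})V+pD^2=V$.

**Step 2: a linear recursion.** Stack the ripples $v(x_i^r)$ into a function $\mathbf v^r:\Omega\to\mathbb R^n$. Let $J:=I-\frac1n\mathbf 1\mathbf 1^\top$. The two phases of round $r$ multiply $\mathbf v^r$ by deterministic diagonal matrices $A_r$ and $A_r'$ with entries in $[0,1]$. Since $\theta\le3\lambda$, we have $\|A_r'A_r-I\|\le3\kappa$. Equation (7) becomes
$$
\mathbf v^{r+1}=B_r\mathbf v^r+(\chi_r-p)\mathbf u^r,\qquad B_r:=(A_r'-pJ)A_r .
$$
Here $\mathbf u^r$ has entries $\mathsf a(\bar y^r)-\mathsf a(y_i^r)$. It depends only on $\chi_0,\dots,\chi_{r-1}$, and its mean is the vector of leads $\delta^r$.

Since $-pI\preceq A_r'-pJ\preceq I$, we have $\|B_r\|\le1$. Also, $\|B_r-I\|\le3\kappa+p\le4\kappa$.

**Step 3: lower bound.** Since $\mathbf v^0=0$, the centered ripples at the end of round $r$ are
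$$
JA_r'A_r\mathbf v^r=\sum_{k<r}(\chi_k-p)\,JC_k\mathbf u^k,\qquad C_k:=(A_r'A_r)B_{r-1}\cdots B_{k+1}.
$$
The summands are martingale differences under $\pi^\star$, so they are orthogonal. By Jensen's inequality, the left-hand side of (11) is at least
$$
\frac{pq}{n}\sum_{k<r}\|JC_k\delta^k\|^2 .
$$
The matrix $C_k$ is a product of $r-k$ contractions, each within $4\kappa$ of $I$. Hence $\|C_k-I\|\le4\kappa(r-k)$.

Keep only the indices with $1\le r-k\le1/(8\kappa)$. There are at least $1/(16\kappa)$ of them, and all satisfy $k\ge1/p$. For these indices, $J\delta^k=\delta^k$ implies $\|JC_k\delta^k\|\ge\|\delta^k\|/2$. By Lemma A.5, each contributes at least $pq\nu^2D^2/16$. Since $q/256\ge1/300$, this proves (11). ∎

### A.4 Proof of Theorem 4.1

**Part (a).** Let $s_0:=19200\rho^2p/\nu^2$. Note that $s_0R\ge1$.

**Step 1: small stepsizes.** Suppose that $s\le s_0$. Take $g^2=\gamma^2=\ell\Delta/(3s_0R)$ and $\lambda=\ell$. Then (10) holds.

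By Lemmas A.5 and A.2, for large $d$ all $\bar x^r$ have position at least $g/(2\ell)$ with probability at least $1/2$. Position is linear, so (4) gives $\|\nabla f\|\ge g/2$ on their convex hull. This is the required bound.

**Step 2: parameters for large stepsizes.** Suppose that $s>s_0$. Take
$$
g^2=\frac{\ell\Delta}{3sR},\qquad\lambda=\frac{p\ell}{s},\qquad\gamma^2=\frac{\nu^2\ell\Delta}{3600pR}.
$$
Then (10) holds, $\lambda\le\ell$ and $g\le\gamma$. In the notation of Lemma A.6, we have $\kappa=p$, $D=g/\lambda$ and $V=4\rho D^2$. Direct substitution gives

$$
\frac{\lambda}{2\gamma}\cdot\frac{\nu^2D^2}{300}=\frac{2\gamma}{\ell},\qquad
\Phi:=\frac{\lambda V}{2\gamma}=\frac{2400\rho\gamma}{\nu^2\ell},\qquad
8p\Phi\le\frac{\gamma s}{\rho\ell}=\eta\gamma H_{\min}. \tag{12}
$$

The last inequality implies $\Phi\le\gamma/(2\lambda)$, which is the condition $V\le(\gamma/\lambda)^2$. So Lemma A.6 applies. All iterates lie in the quadratic region of $\phi$ and satisfy $0\le\phi\le\Phi$.

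**Step 3: every worker ends each round with excess at least $-\gamma/\ell$.** A local step does not increase $\phi$. The new excess is therefore at least
$$
e-\eta\psi_\gamma'(e)\ge\min\{e+\eta\gamma,\ -\gamma/\ell\}.
$$
Indeed, the left-hand side is nondecreasing in $e$, and it equals $e+\eta\gamma$ for $e\le-\gamma/\ell$.

Next, consider a merge. By Lemma A.4 and (6), it lowers the height by at most $\frac54p\Phi$. Since $v(z_i)$ is a multiple of $v(y_i)$ by a factor in $[0,1]$, we have $\|v(z_i)+v(\bar y)-v(y_i)\|\le2\sqrt V$. By (8), the merge raises $\|v\|^2$ by at most $4pV+pD^2\le5pV$. Hence it raises $\phi$ by at most $5p\Phi$.

In total, a merge lowers the excess by at most $8p\Phi\le\eta\gamma H_{\min}$. The $H_i$ local steps of the next round restore it to at least $-\gamma/\ell$. Since $e(x^0)=0$, induction gives $e(z_i^r)\ge-\gamma/\ell$ for all $i$ and all $r<R$.

**Step 4: the average has positive excess.** For $2/p\le r<R$, equations (11) and (12) give
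$$
e(\bar x^{r+1})=e(\bar z^r)=\frac1n\sum_ie(z_i^r)+\frac{\lambda}{2\gamma}\cdot\frac1n\sum_i\|v(z_i^r)-v(\bar z^r)\|^2\ge\frac{\gamma}{\ell}.
$$
By Lemma A.2, for large $d$, with probability at least $1/2$ we have $e(\bar x^r)\ge\gamma/(2\ell)$ for all $3/p\le r\le R$. The excess is concave, so the same holds on the convex hull of these points. There, (4) gives $\|\nabla f\|\ge\gamma/2$, as required.

For both ranges of $s$, (4) also gives $\|\nabla f\|^2\le11\gamma^2\le L\Delta/(pR)$ everywhere.

**Part (b).** If $s\le p$, take $g^2=\gamma^2=\ell\Delta/(3pR)$ and $\lambda=\ell$. Then (10) holds. By Lemma A.5, $\|\nabla f\|\ge g$ at every iterate, which is stronger than required.

If $s>p$, take
$$
g^2=\frac{\ell\Delta}{3sR},\qquad\lambda=\min\Big\{\ell,\frac1{8\eta H_{\max}}\Big\}\ge\frac{L}{16H_{\max}},\qquad\gamma=\lambda\sqrt V .
$$
Then (10) holds and $\kappa=\min\{s,1/8\}\in[p,1/8]$, so Lemma A.6 applies. Ripples shrink during a round, and hence $\|\nabla f(w_{i,t}^r)\|\ge\lambda\|v(z_i^r)\|$ for every $t$. Using (11) and $\lambda D=\kappa g/p$, we obtain
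$$
\frac1n\sum_i\min_t\|\nabla f(w_{i,t}^r)\|^2\ge\frac{\lambda^2p\nu^2D^2}{300\kappa}=\frac{\kappa\nu^2g^2}{300p}=\frac{\nu^2\lambda\Delta}{900pR}.
$$
In both cases, Lemma A.2 transfers the bound to finite dimension at the cost of a factor $2$. ∎

**Remark (The first rounds).** If $R\ge H_{\max}/p^2$, the lower bound in (a) can also be made to hold at each $\bar x^r$ with $r<3/p$. Apply the construction with $\Delta/2$. Add a bounded number of spare coordinates, which does not affect Lemma A.2. Put the term $\psi_\gamma$ on one of them and start it at $\gamma/\ell+3\eta\gamma\bar H/p$. This adds at most $\Delta/2$ to the gap. The average of this coordinate moves by at most $\eta\gamma\bar H$ per round, so its partial derivative stays equal to $\gamma$ for $3/p$ rounds.

### A.5 Proof of Theorem 4.2

We use the following standard inequality for convex $L$-smooth functions:

$$
f(w)\ge f(u)+\langle\nabla f(u),w-u\rangle+\frac1{2L}\|\nabla f(w)-\nabla f(u)\|^2 . \tag{13}
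$$

For $\eta\le1/L$, it implies that the map $w\mapsto w^+:=w-\eta\nabla f(w)$ is nonexpansive. In particular, $\|\nabla f(w^+)\|\le\|\nabla f(w)\|$. We also have, for every $u$,

$$
f(w)-f(w^+)\ge\frac\eta2\big(\|\nabla f(w)\|^2+\|\nabla f(w^+)\|^2\big), \tag{14}
$$
$$
\|w^+-u\|^2\le\|w-u\|^2-2\eta\big(f(w^+)-f(u)\big)-\eta^2\|\nabla f(w^+)\|^2 . \tag{15}
$$

Inequality (14) is (13) with $u=w^+$ and with $1/\eta$ in place of $L$. For (15), expand the square and use convexity and (14).

We treat general stepsizes $\eta_i\le1/L$. Put
$$
\Gamma_i:=\eta_iH_i,\qquad\beta:=\bar\Gamma+\frac{\operatorname{Var}(\Gamma)}{p\bar\Gamma},\qquad
\Psi^r:=\min_u\Big\{f(u)+\frac1{2\beta n}\sum_i\|x_i^r-u\|^2\Big\}.
$$
The minimizer $u^r$ is determined by $\bar x^r-u^r=\beta\nabla f(u^r)$. Fix a round, condition on its starting points, and write $u=u^r$ and $u'=u^{r+1}$. Since $\bar x^{r+1}=\bar z^r$, the point $u'$ does not depend on the current mask.

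**Step 1: local steps.** Summing (15) over the round gives

$$
\|z_i-u\|^2\le\|x_i-u\|^2-2\Gamma_i\big(f(z_i)-f(u)\big)-E_i, \tag{16}
$$

where
$$
E_i:=\sum_{t=1}^{H_i}\Big[2\eta_i\big(f(w_{i,t})-f(z_i)\big)+\eta_i^2\|\nabla f(w_{i,t})\|^2\Big].
$$
Function values and gradient norms do not increase during the round. By (14), $f(w_{i,t})-f(z_i)\ge\eta_i(H_i-t)\|\nabla f(z_i)\|^2$. It follows that
$$
E_i\ge\Gamma_i^2\|\nabla f(z_i)\|^2\qquad\text{and}\qquad E_i\ge2\eta_iN_i\big(f(y_i)-f(z_i)\big).
$$
By Cauchy–Schwarz and (14), $\|z_i-y_i\|^2\le2\eta_iQ_i(f(y_i)-f(z_i))$. Since $2pQ_i\le N_i$, we get $p\operatorname{Var}(z-y)\le\bar E/2$.

**Step 2: the merge.** Each coordinate is selected with probability $p$. So (2) gives
$$
\mathbb E\,\frac1n\sum_i\|x_i^+-u\|^2=\frac1n\sum_i\|z_i-u\|^2-p\operatorname{Var}(z)+p\operatorname{Var}(z-y).
$$
Using $u$ as a candidate in the definition of $\Psi^{r+1}$, we obtain

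$$
\beta\,\mathbb E\Psi^{r+1}\le\beta\Psi^r-\frac1n\sum_i\Gamma_i\big(f(z_i)-f(u)\big)-\frac p2\operatorname{Var}(z)-\frac{\bar E}4 . \tag{17}
$$

**Step 3: unequal speeds.** Let $\mathcal D_i:=f(z_i)-f(u')-\langle\nabla f(u'),z_i-u'\rangle\ge0$. Since $\bar z-u'=\beta\nabla f(u')$,
$$
\frac1n\sum_i\Gamma_i\big(f(z_i)-f(u')\big)=\frac1n\sum_i\Gamma_i\mathcal D_i+\bar\Gamma\beta\|\nabla f(u')\|^2+\frac1n\sum_i(\Gamma_i-\bar\Gamma)\langle\nabla f(u'),z_i-\bar z\rangle .
$$
By Young's inequality, the last term is at least
$$
-\frac{\operatorname{Var}(\Gamma)}{2p}\|\nabla f(u')\|^2-\frac p2\operatorname{Var}(z).
$$
Moreover, $\operatorname{Var}(\Gamma)/p\le\bar\Gamma\beta$. Substituting into (17) gives
$$
\beta\,\mathbb E\Psi^{r+1}+\bar\Gamma f(u')\le\beta\Psi^r+\bar\Gamma f(u)-\Big[\Gamma_{\min}\bar{\mathcal D}+\frac{\bar\Gamma\beta}2\|\nabla f(u')\|^2+\frac{\bar E}4\Big].
$$

**Step 4: conclude.** We have $\inf f\le f(u^r)\le\Psi^r$ and $\Psi^0\le f(x^0)$. The expected brackets therefore sum to at most $(\beta+\bar\Gamma)\Delta\le2\beta\Delta$.

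By (13) and Jensen's inequality, $\|\nabla f(\bar z)-\nabla f(u')\|^2\le2L\bar{\mathcal D}$. Hence $\|\nabla f(\bar x^{r+1})\|^2\le2\|\nabla f(u')\|^2+4L\bar{\mathcal D}$. Summing over rounds,
$$
\sum_{r\ge1}\mathbb E\|\nabla f(\bar x^r)\|^2\le\frac{8\Delta}{\bar\Gamma}+\frac{8L\Delta\beta}{\Gamma_{\min}},\qquad
\sum_{r\ge0}\frac1n\sum_i\mathbb E\|\nabla f(z_i^r)\|^2\le\frac{8\Delta\beta}{\Gamma_{\min}^2}.
$$
For both stepsize rules in the theorem, $\Gamma_{\min}=H_{\min}/L$ and $\beta/\Gamma_{\min}\le\Lambda$. Adding $\|\nabla f(x^0)\|^2\le2L\Delta$ completes the proof. ∎

### A.6 Proof of Theorem 4.3

Here all workers start round $r$ at $\bar x^r$. Write
$$
f_r:=f(\bar x^r),\qquad G_r:=\|\nabla f(\bar x^r)\|^2,\qquad a_r:=f_r-f_{r+1},\qquad b_r:=\frac{\|\bar x^{r+1}-\bar x^r\|^2}{\eta\bar H}.
$$
Also let $a_r':=f_r-\frac1n\sum_if(z_i^r)$. By descent and convexity, $0\le a_r'\le a_r$.

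**Step 1: one round.** By Cauchy–Schwarz, $b_r\le\frac\eta n\sum_i\sum_{t<H_i}\|\nabla f(w_{i,t}^r)\|^2$. Summing (14) over the round then gives
$$
b_r\le a_r'+\frac\eta2G_r,\qquad b_r\le2a_r,\qquad G_r\le\frac{2a_r}{\eta},\qquad\frac1n\sum_i\|\nabla f(z_i^r)\|^2\le\frac{a_r}{\eta H_{\min}}.
$$
Averaging (13) gives $\frac1n\sum_i\|\nabla f(z_i^r)-\nabla f(\bar z^r)\|^2\le2L(a_r-a_r')$. With $\eta=1/(4L)$, these bounds imply

$$
G_{r+1}\le\frac{8La_r}{H_{\min}}+4L(a_r-b_r)+\frac12G_r . \tag{18}
$$

**Step 2: comparing $a_r$ with $b_r$.** The map $\bar x^r\mapsto\bar x^{r+1}$ is an average of nonexpansive maps. So $b_r$ is nonincreasing, and $b_r\le2\Delta/(r+1)$.

Inequality (16) holds for every $u$. Apply it with $u=\bar x^{r+k}$, average over workers, and use Jensen's inequality:
$$
\frac{2\eta}n\sum_iH_i\big(f(z_i^r)-f_{r+k}\big)\le\|\bar x^r-u\|^2-\|\bar x^{r+1}-u\|^2\le2\|\bar x^r-u\|\,\|\bar x^{r+1}-\bar x^r\|\le2k\eta\bar Hb_r .
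$$
The left-hand side is at least $2\eta\big(\bar H(f_r-f_{r+k})-H_{\max}a_r\big)$. Therefore
$$
f_r-f_{r+k}\le kb_r+\rho a_r .
$$
Sum this over $r\ge r_1-k$, for some $r_1\ge k$. Each $a_r$ with $r\ge r_1$ appears $k$ times on the left. Dividing by $k$, we get

$$
\sum_{r\ge r_1}(a_r-b_r)\le kb_{r_1-k}+\frac{\rho\Delta}{k}. \tag{19}
$$

**Step 3: conclude.** Since $\sum_rG_r\le8L\Delta$, there is $r_1\in[2R,3R)$ with $G_{r_1}\le8L\Delta/R$. Take $k=\lceil\sqrt R\rceil\le\min\{R,2\sqrt R\}$. Then the right-hand side of (19) is at most $5\rho\Delta/\sqrt R$. Summing (18) over $r\ge r_1$ gives
$$
\frac12\sum_{r>r_1}G_r\le\frac{8L\Delta}{H_{\min}}+\frac{20\rho L\Delta}{\sqrt R}+\frac{4L\Delta}{R}.
$$
The theorem follows. ∎

### A.7 Proof of Theorem 4.4

**Part (a).** In the following definitions, sums run over $r<R$, all workers $i$, and $t<H_i$:
$$
\mathcal G:=\sum_r\mathbb E\|\nabla f(\bar x^r)\|^2,\qquad
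\mathcal A:=\frac1n\sum_{r,i,t}\mathbb E\|\nabla f(w_{i,t}^r)\|^2,\qquad
\mathcal W:=\frac{L^2}n\sum_{r,i,t}\mathbb E\|w_{i,t}^r-\bar x^r\|^2 .
$$
Let $\mathcal A_k$ be the part of $\mathcal A$ that comes from round $k$. Smoothness gives $\mathcal A\le2\bar H\mathcal G+2\mathcal W$.

**Step 1: disagreement.** Define $\tilde x_i^0:=0$ and
$$
\tilde x_i^{r+1}:=(I-P_r)(\tilde x_i^r+y_i^r-x_i^r)+z_i^r-y_i^r .
$$
By (2) and induction, $x_i^r-\tilde x_i^r$ does not depend on $i$. Hence $\operatorname{Var}(x^r)\le\frac1n\sum_i\|\tilde x_i^r\|^2$.

The vector $\tilde x_i^r$ is the sum of the past steps of worker $i$, each multiplied by a coordinate projection. For a step from round $k$, this projection is independent of the query point and of the error. It keeps each coordinate with probability at most $q^{r-1-k}$.

Split each step into its gradient and its error. Conditionally on all masks, the errors are martingale differences. So the error part of $\tilde x_i^r$ has second moment at most $\eta^2H_i\sigma^2/p$. By Minkowski's inequality, the root mean square of the gradient part, over workers and randomness, is at most
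$$
\eta\sum_{k<r}q^{(r-1-k)/2}\sqrt{H_{\max}\mathcal A_k}.
$$
Since $\sum_{j\ge0}q^{j/2}\le2/p$, Young's convolution inequality gives
$$
\sum_{r<R}\mathbb E\operatorname{Var}(x^r)\le\frac{8\eta^2H_{\max}}{p^2}\mathcal A+\frac{2R\eta^2\bar H\sigma^2}{p}.
$$

**Step 2: drift.** Within a round,
$$
\mathbb E\|w_{i,t}^r-x_i^r\|^2\le2\eta^2H_i\sum_{t'<H_i}\mathbb E\|\nabla f(w_{i,t'}^r)\|^2+2\eta^2H_i\sigma^2 .
$$
Let $Z:=8RL^2\eta^2H_{\max}\bar H\sigma^2/p$. Combining the last two displays,
$$
\mathcal W\le\frac{20L^2\eta^2H_{\max}^2}{p^2}\mathcal A+Z\le\frac{\mathcal A}{20}+Z .
$$
With the bound on $\mathcal A$, this gives $\mathcal W\le\frac19\bar H\mathcal G+\frac{10}9Z$.

**Step 3: descent.** The increment $\bar x^{r+1}-\bar x^r$ is $1/n$ times the sum of all steps in round $r$. Its second moment is at most $2\eta^2\bar H\mathcal A_r+2\eta^2\bar H\sigma^2/n$. We also have
$$
\langle\nabla f(\bar x),\nabla f(w)\rangle\ge\tfrac12\|\nabla f(\bar x)\|^2-\tfrac{L^2}2\|w-\bar x\|^2 .
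$$
Summing the smoothness inequality over rounds therefore yields
$$
\frac\eta2\bar H\mathcal G\le\Delta+\frac\eta2\mathcal W+L\eta^2\bar H\mathcal A+\frac{RL\eta^2\bar H\sigma^2}{n}.
$$
Now use $L\eta\bar H\le1/20$ and the bounds on $\mathcal A$ and $\mathcal W$. We get
$$
\frac\eta3\bar H\mathcal G\le\Delta+\frac23\eta Z+\frac{RL\eta^2\bar H\sigma^2}{n},
$$
which is (a).

**Part (b).** We may assume that $\sigma>0$. Use (3) and the setting of Appendix A.2 with
$$
v_0^2=\min\Big\{\frac\Delta\ell,\ \frac{\eta\sigma^2}{12\ell},\ \frac{\eta^2\sigma^2H_{\min}}{2p}\Big\},\qquad g=\mu^0=0,\qquad\lambda=\ell,\qquad\gamma=2\ell v_0,\qquad h^0=\frac{v_0}4 .
$$
Then $\phi=\|v\|^2/(4v_0)$ for $\|v\|\le2v_0$, and $f(x^0)=\ell v_0^2\le\Delta$. Let the noise level be
$$
\hat\sigma^2:=\min\Big\{\sigma^2,\ \frac{\big(v_0^2-(1-\eta\theta)^2\|v\|^2\big)_+}{\eta^2}\Big\}.
$$
We work in the limit system, where all positions and leads remain zero.

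**Step 1: local steps.** By (5), a local step produces a ripple $v^+$ with $\|v^+\|^2=(1-\eta\theta)^2\|v\|^2+\eta^2\hat\sigma^2$. Since $2\eta\theta v_0^2\le6\eta\ell v_0^2\le\eta^2\sigma^2/2$, we get

$$
\min\{\|v\|^2+\eta^2\sigma^2/2,\ v_0^2\}\le\|v^+\|^2\le\max\{\|v\|^2,\ v_0^2\}. \tag{20}
$$

Moreover, $\|v^+\|\le v_0$ whenever $\hat\sigma>0$.

**Step 2: all workers' ripples satisfy $0.9v_0^2\le\|v\|^2\le3v_0^2$.** Suppose that a round starts with $qv_0^2\le\|v(x_i)\|^2\le3v_0^2$ for all $i$. By (20), these bounds hold throughout the round. Since $pv_0^2\le H_{\min}\eta^2\sigma^2/2$, we also have $\|v(z_i)\|\ge v_0$. Then (8) gives $\|v(x_i^+)\|^2\ge qv_0^2$.

For the upper bound there are two cases. If $\|v(z_i)\|=v_0$, then (8) gives
$$
\|v(x_i^+)\|^2\le\big(q+p(1+2\sqrt3)^2\big)v_0^2\le3v_0^2 .
$$
If $\|v(z_i)\|>v_0$, then worker $i$ received no noise in this round, by Step 1. So (9) applies and gives the same bound.

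**Step 3: conclude.** By Step 2, $\phi\in[0.225v_0,\ 0.75v_0]$ at every query point. Lemma A.4 shows that all heights are at least $0.15v_0$. Hence each $\bar x^r$ has $h\ge0.15v_0$ and $\|v\|\le2v_0$.

If $\|v(\bar x^r)\|\ge v_0/2$, then $\theta\|v\|\ge\ell v_0/2$. Otherwise $\phi\le v_0/16$, so $e\ge v_0/12$ and $c\ge\ell v_0/12$. In both cases, (4) gives $\|\nabla f(\bar x^r)\|\ge\ell v_0/12$. Lemma A.2 completes the proof. ∎

### A.8 Proof of Corollary 4.5

**Part (a).** The upper bounds follow from Theorem 4.2.

For $R\ge8/p$, at least half of the rounds $r<R$ satisfy $r\ge3/p$. Hence Theorem 4.1 gives the terms containing $\nu^2/p$.

For the average model, the remaining term $L\Delta/\varepsilon$ comes from round $r=0$ on $f(x)=\frac L2x_1^2$. For the workers' models, apply Lemmas A.5 and A.2 with equality in (10). Since $s\le H_{\max}/3$, this gives the term $L\Delta/(H_{\max}\varepsilon)$.

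**Part (b).** Here $\gtrsim$ and $\lesssim$ hide constants that depend on $\rho$ and $\nu$. The upper bound follows from Theorem 4.4(a) with
$$
\eta=\min\Big\{\frac{p}{20LH_{\max}},\ \frac{n\varepsilon}{9L\sigma^2},\ \frac1{7L\sigma}\sqrt{\frac{p\varepsilon}{H_{\max}}}\Big\}.
$$

For the lower bound, Theorem 4.1(a) gives $R^\star\gtrsim L\Delta/(p\varepsilon)$, as above.

Next, let $\eta$ be a stepsize for which $R^\star$ is sufficient. Lemmas A.5 and A.2, with equality in (10), give $R^\star\gtrsim\Delta/(\eta\bar H\varepsilon)$. By Theorem 4.4(b), one of two cases holds.

- If $L^2\eta^2\sigma^2\bar H/p\lesssim\varepsilon$, then $R^\star\gtrsim L\Delta\sigma/(\sqrt{p\bar H}\,\varepsilon^{3/2})$.
- If $L\eta\sigma^2\lesssim\varepsilon$, then $R^\star\gtrsim L\Delta\sigma^2/(\bar H\varepsilon^2)$. The geometric mean of this bound and $L\Delta/(p\varepsilon)$ is again $L\Delta\sigma/(\sqrt{p\bar H}\,\varepsilon^{3/2})$.

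All instances used so far are convex.

For the first term, we use Theorem 3 of Arjevani et al. (2023). It applies when $\varepsilon/(L\Delta)$ is below an absolute constant. It gives a distribution over instances on which every randomized algorithm needs $\Omega(L\Delta\sigma^2/\varepsilon^2)$ queries to output a point $x$ with $\mathbb E\|\nabla f(x)\|\le\sqrt\varepsilon$. We pad the dimension so that $pd$ is an integer. A uniformly random $\bar x^r$ with $r<R^\star$ is such a point, and it uses at most $n\bar HR^\star$ queries. Hence $R^\star\gtrsim L\Delta\sigma^2/(n\bar H\varepsilon^2)$. ∎
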